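# How slow can APPROX be when the nonseparable term is smooth and strongly convex?

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Chorobura, Glineur and Necoara applied the accelerated proximal coordinate descent algorithm APPROX to convex composite problems with a nonseparable second term. They conjectured that the accumulated nonseparability $S_k$ is bounded, so that the rate is $\mathcal O(1/k^2)$. We study the case where the second term is strongly convex and has a block Lipschitz gradient. Let $N$ be the number of blocks, and let $\kappa,\rho\ge1$ bound the block Lipschitz constants of the first and second term relative to the strong convexity modulus. We prove the conjecture on this class, with constant $(2+\rho)^{\mathcal O(N\kappa)}$. Our main result is an example showing that the exponent $N\kappa$ has the optimal order whenever $N\ge3$ and both $N\kappa$ and $\rho$ exceed an absolute constant. In particular, APPROX can need $2^{\Omega(N)}$ iterations before its expected error stays below the initial error, on problems that the nonaccelerated method solves in $\mathcal O(N\log(1/\varepsilon))$ iterations. If in addition $\rho$ exceeds a fixed power of $N\kappa$, the lower bound holds with high probability.

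## I. INTRODUCTION

This paper concerns accelerated random proximal coordinate descent for the composite problem

$$F^*=\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x),\tag{1}$$

where $f$ is convex with a block Lipschitz gradient and $\psi$ is convex and nonseparable. The variable is split into $N$ blocks, and $\psi$ is accessed through its proximal operator along one block at a time.

**State of the art.** Accelerated coordinate descent goes back to [12]. For separable $\psi$, the algorithm APPROX of [7] has rate $\mathcal O(N^2C/k^2)$, where $C$ measures the initial error. For nonseparable, twice differentiable $\psi$, nonaccelerated methods with a proximal step along blocks are analyzed in [4], [11]. Accelerated methods are available if one smooths the problem [1], [5], or if only one block is nonsmooth [6].

The closest work is that of Chorobura, Glineur and Necoara [3]. They run APPROX with nonseparable $\psi$ and bound its error by $\mathcal O((N^2C+(\mathbb E[S_k])_+)/k^2)$, where $S_k$ accumulates the nonseparability of $\psi$ along the iterates. On numerical evidence they conjecture that $S_k$ is bounded, and they leave a theoretical bound for future work.

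Large transients are known for other methods. On quadratics, the peak distance of accelerated gradient iterates to the solution grows like the square root of the condition number [9]. Two runs of Nesterov's method can separate exponentially fast, although both converge [2]. Exponential constants occur for stochastic gradient descent when the early stepsizes are too large for the Lipschitz constant [10], [13]. In our examples the stepsizes are exactly those prescribed in [3], [7], and the error itself becomes exponentially large.

**Contributions.** We determine the best possible bound on $S_k$, up to a factor in the exponent, for smooth and strongly convex $\psi$. In this class the only coordinate-wise minimizer is the solution. The condition numbers $\kappa$ and $\rho$ are defined in Assumption 1.

(i) The conjecture of [3] holds on this class. Both $\mathbb E[\sup_k|S_k|]$ and $k^2\mathbb E[F(x_k)-F^*]$ are at most $(2+\rho)^{\mathcal O(N\kappa)}C$ (Theorem 1).

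(ii) For $N\ge3$, and $N\kappa$ and $\rho$ above an absolute constant, both quantities reach $\rho^{\Omega(N\kappa)}C$ on an explicit problem with scalar blocks (Theorem 2). The worst-case number of iterations after which the expected error stays below the initial error is then $\rho^{\Theta(N\kappa)}$.

(iii) If moreover $\rho$ exceeds a fixed power of $N\kappa$, this behavior occurs with high probability (Theorem 3).

The lower bounds concern APPROX, not all coordinate methods. We have not optimized the absolute constants, and the thresholds given by the proofs are very large.

## II. PRELIMINARIES

Let $N\ge2$ and write $x=\sum_{i=1}^NU_ix^{(i)}$, where $[U_1,\dots,U_N]$ is a column partition of the identity matrix. Given $L_i>0$, set $\|x\|_L^2=\sum_iL_i\|x^{(i)}\|^2$.

**Assumption 1:** For some $\kappa\ge1$ and $\rho\in[1,\infty]$:

A.1. $f$ is convex and $\|U_i^T(\nabla f(x+U_i\xi)-\nabla f(x))\|\le L_i\|\xi\|$ for all $x,\xi,i$.

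A.2. $\psi:\mathbb R^n\to\mathbb R$ is $(1/\kappa)$-strongly convex with respect to $\|\cdot\|_L$.

A.3. If $\rho<\infty$, then $\psi$ is differentiable and its gradient is block Lipschitz, as in A.1, with constants $\rho L_i/\kappa$.

Thus $\rho=\infty$ allows nonsmooth $\psi$. Let $x^*$ be the solution of (1). If $\rho<\infty$, then $F$ is differentiable, so $x^*$ is the only point that minimizes $F$ along every block.

For comparison, when $\rho<\infty$ the nonaccelerated method (Algorithm 1 below with $\theta_k\equiv1/N$) satisfies

$$\mathbb E[F(x_k)-F^*]\le\Big(1-\frac1{N(\kappa+\rho)}\Big)^k(F(x_0)-F^*).\tag{2}$$

The argument is standard. After scaling to $L_i=1$, a step on block $i$ decreases $F$ by at least $\|U_i^T\nabla F\|^2/(2+2\rho/\kappa)$, and $\|\nabla F\|^2\ge2(F-F^*)/\kappa$.

Throughout, $\mathcal O(\cdot)$ hides only absolute constants, and $\mathbb E_k$ is the expectation over the index $i_k$ given the past.

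## III. ALGORITHM APPROX

We recall the method of [7], in the form used in [3].

**Algorithm 1** (APPROX). Given $x_0$, set $z_0=x_0$ and $\theta_0=1/N$. For $k\ge0$:

1. Set $y_k=(1-\theta_k)x_k+\theta_kz_k$ and draw $i=i_k$ uniformly from $\{1,\dots,N\}$.
2. Let $z_{k+1}$ minimize $\langle\nabla f(y_k),z\rangle+\frac{N\theta_kL_i}2\|z-z_k\|^2+\psi(z)$ over $z\in z_k+\operatorname{range}U_i$.
3. Set $x_{k+1}=y_k+N\theta_k(z_{k+1}-z_k)$ and $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$.

The recursion for $\theta_k$ gives

$$\frac{1-\theta_{k+1}}{\theta_{k+1}^2}=\frac1{\theta_k^2},\qquad\frac1{k+N}\le\theta_k\le\frac2{k+2N},\qquad\theta_{k+1}\le\theta_k\le2\theta_{k+1}.\tag{3}$$

By [7, Lemma 2], unrolling steps 1 and 3 writes $x_k=\sum_{l\le k}\gamma_k^lz_l$ as a convex combination. For $1\le l<k$ we have

$$\gamma_{l+1}^l=(1-\theta_l)N\theta_{l-1}-(N-1)\theta_l\ge\theta_l(1-N\theta_l),\qquad\gamma_k^l=\gamma_{l+1}^l\theta_{k-1}^2/\theta_l^2 .$$

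Hence

$$\gamma_k^l\ge\theta_{k-1}^2\ge1/(4k^2)\qquad\text{for }2N\le l<k.\tag{4}$$

Following [3], define

$$D_k=\sum_{i=1}^N\psi\big(z_k+U_i(x^*-z_k)^{(i)}\big)-(N-1)\psi(z_k)-\psi(x^*),\qquad S_k=\sum_{l<k}\frac{D_l}{\theta_l},$$

and $C=(1-\frac1N)(F(x_0)-F^*)+\frac12\|x_0-x^*\|_L^2$. Theorem 2 of [3] states that, for $k\ge1$,

$$\mathbb E[F(x_k)-F^*]\le\frac{4\big(N^2C+(\mathbb E[S_k])_+\big)}{(k-1+2N)^2}.\tag{5}$$

In the rest of this section we rescale the blocks, translate, add constants, and move a linear function from $f$ to $\psi$. The algorithm and $D_k$ are invariant under these operations. So we may assume that $L_i=1$, $x^*=0$, and $f,\psi$ are nonnegative and vanish at $0$. Then $\nabla f$ is $N$-Lipschitz [12, Lemma 2], $\|\nabla f\|^2\le2Nf$, and $\|x\|^2\le2\kappa\psi(x)$.

Let $g_k=\nabla f(y_k)$, $m_k(z)=\psi(z)+\langle g_k,z\rangle$, $\bar z_k=\arg\min m_k$ and $\xi_k=z_{k+1}-z_k$. Set

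$$G_k=-m_k(\bar z_k)\ge0,\qquad E_k=m_k(z_k)+G_k,\qquad R_k=m_k(z_k)-m_k(z_{k+1}).$$

As in [7], let $\hat F_k=f(x_k)+\sum_l\gamma_k^l\psi(z_l)\ge F(x_k)$.

**Lemma 1:** For all $k\ge0$:

$$\|\xi_k\|^2\le2\kappa R_k\le2\kappa E_k,\qquad\|z_k\|^2\le4\kappa(E_k+G_k),\qquad G_k\le\tfrac\kappa2\|g_k\|^2,\tag{6}$$

$$f(x_{k+1})+N\theta_k\psi(z_{k+1})\le f(y_k)+N\theta_k\psi(z_k),\tag{7}$$

$$f(y_k)\le(1-\theta_k)f(x_k)+\theta_k\langle g_k,z_k\rangle,\tag{8}$$

$$\hat F_{k+1}\le(1-\theta_k)\hat F_k+\theta_k(E_k-G_k).\tag{9}$$

*Proof:* Strong convexity in step 2 gives $R_k\ge(N\theta_k+\frac1{2\kappa})\|\xi_k\|^2$. Strong convexity of $m_k$ gives $\|z_k-\bar z_k\|^2\le2\kappa E_k$ and $\|\bar z_k\|^2\le2\kappa G_k$. With $\psi\ge\|\cdot\|^2/(2\kappa)$, these prove (6).

By A.1, $f(x_{k+1})\le f(y_k)+N\theta_k\langle g_k,\xi_k\rangle+\frac12N^2\theta_k^2\|\xi_k\|^2$, and the bound on $R_k$ yields (7). Convexity gives $f(y_k)-\theta_k\langle g_k,z_k\rangle\le f((1-\theta_k)x_k)$, hence (8).

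Finally, $\hat\psi_k=\hat F_k-f(x_k)$ satisfies

$$\hat\psi_{k+1}=(1-\theta_k)\hat\psi_k+\theta_k\psi(z_k)+N\theta_k(\psi(z_{k+1})-\psi(z_k)).$$

Adding (7) and (8) gives (9). ∎

We treat separately the iterations before and after $K=\lceil2N^2\kappa\rceil$.

**Lemma 2:** For $k\le K$, each of $\|z_k\|^2$, $\hat F_k$ and $E_k$ is at most $e^{\mathcal O(N\kappa)}C$.

*Proof:* Let $Q_k=f(x_k)+N\theta_k\psi(z_k)$, so that $Q_0\le2C$. The function $\sqrt f$ is $\sqrt{N/2}$-Lipschitz, and therefore

$$\sqrt{f(y_k)}\le\sqrt{f((1-\theta_k)x_k)}+\theta_k\sqrt{N/2}\,\|z_k\|\le\sqrt{f(x_k)}+\sqrt{\kappa\theta_k}\sqrt{N\theta_k\psi(z_k)}.$$

By (7), $Q_{k+1}\le(1+\sqrt{\kappa\theta_k})^2Q_k$. By (3), $Q_k\le2e^{6\sqrt{\kappa k}}C$. For $k\le K$, this bounds $f(x_k)$, $\psi(z_k)$, $\|z_k\|^2$ and $\hat F_k$ by $e^{\mathcal O(N\kappa)}C$. The bound on $E_k$ follows from (6) and $\|g_k\|\le N\max_{l\le k}\|z_l\|$. ∎

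**Lemma 3:** Let $P_k=E_k+N\kappa\hat F_k$ and $t_k=N\kappa\theta_k$. For $k\ge K$,

$$P_{k+1}\le(1-\theta_k)P_k-\tfrac12R_k+\mathcal O\big(t_k\sqrt{E_kP_k}+t_k^2P_k\big).$$

*Proof:* Here $t_k\le1/N$. By (6) and (8),

$$G_k\le N\kappa f(y_k)\le N\kappa(\hat F_k+\theta_kE_k)\le P_k.$$

So $z_k$, $x_k$ and $y_k$ have norm $\mathcal O(\sqrt{\kappa P_k})$. Next,

$$y_{k+1}-y_k=\theta_{k+1}(z_k-y_k)+\beta_k\xi_k,\qquad0\le\beta_k\le2N\theta_k.\tag{10}$$

If $\xi$ is supported on one block, cocoercivity and A.1 give $\|\nabla f(y+\xi)-\nabla f(y)\|^2\le N\|\xi\|^2$. Hence $b:=\|g_{k+1}-g_k\|$ satisfies

$$\sqrt\kappa\,b=\mathcal O(t_k)\big(\sqrt{P_k}+\sqrt{NR_k}\big).$$

For every $z$,

$$m_{k+1}(z_{k+1})-m_{k+1}(z)\le E_k-R_k-\tfrac1{2\kappa}\|z-\bar z_k\|^2+b\big(\|z_{k+1}-\bar z_k\|+\|z-\bar z_k\|\big).$$

Maximizing over $z$ gives $E_{k+1}\le E_k-R_k+b\sqrt{2\kappa E_k}+\kappa b^2/2$. Now use $\mathcal O(t_k)\sqrt{NE_kR_k}\le R_k/2+\mathcal O(Nt_k^2E_k)$, together with $Nt_k^2\le t_k$ and $R_k\le E_k\le P_k$. We get

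$$E_{k+1}\le E_k-R_k/2+\mathcal O\big(t_k\sqrt{E_kP_k}+t_k^2P_k\big).$$

Adding $N\kappa$ times (9) proves the claim. ∎

Define $\tau_k=\min\{\rho,\ k/(N^2\kappa)\}$.

**Theorem 1:** There is an absolute constant $c_1$ such that, under Assumption 1, for all $k\ge1$,

$$\mathbb E[F(x_k)-F^*]\le(2+\tau_k)^{c_1N\kappa}\,\frac C{k^2}.$$

If $\rho<\infty$, then also $\mathbb E[\sup_k|S_k|]\le(2+\rho)^{c_1N\kappa}C$.

*Proof:* For $k\le K$ use Lemma 2. For $k\ge K$, Lemma 3 gives $P_{k+1}\le(1-\theta_k+\mathcal O(t_k))P_k$.

If $\rho<\infty$, then A.3 and $N\theta_k\le\rho/\kappa$ give $R_k\ge\frac\kappa{4\rho}\|U_{i_k}^T\nabla m_k(z_k)\|^2$. Thus $\mathbb E_k[R_k]\ge E_k/(2N\rho)$, and Young's inequality yields

$$\mathbb E_k[P_{k+1}]\le\big(1-\theta_k+\mathcal O(N\rho t_k^2)\big)P_k-\frac{E_k}{8N\rho}.\tag{11}$$

By (3), $V_k=\mathbb E[P_k]/\theta_{k-1}^2$ therefore satisfies

$$V_{k+1}\le\big(1+\mathcal O(\min\{t_k,N\rho t_k^2\})\big)V_k.$$

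We have $t_l\le2N\kappa/l$. Splitting the sum at $l=N^2\kappa\rho$ gives

$$\sum_{l=K}^{k-1}\min\{t_l,N\rho t_l^2\}=\mathcal O\big(N\kappa\log(2+\tau_k)\big).$$

So $V_k\le(2+\tau_k)^{\mathcal O(N\kappa)}C$, which proves the first claim.

Let $\rho<\infty$. Dividing (11) by $\theta_k^2$ and summing gives $\sum_{k\ge K}\mathbb E[E_k]/\theta_k^2\le(2+\rho)^{\mathcal O(N\kappa)}C$. Doing the same with (9) gives a bound of this form for $\sum_{k\ge K}\mathbb E[G_k]/\theta_k$. By (6) and Lemma 2, such a bound also holds for $\sum_{k\ge0}\mathbb E\|z_k\|^2/\theta_k$.

Finally, expand each term of $D_k$ around $z_k$. The constant and linear parts cancel, and $\nabla\psi$ is $(N\rho/\kappa)$-Lipschitz. Hence $|D_k|\le N\rho\|z_k\|^2/(2\kappa)$, and the second claim follows. ∎

## IV. LOWER BOUNDS

### A. The example

Let $n=N\ge3$ and $r=N-2$. Name the coordinates $(u,v,s,w_2,\dots,w_r)$ and set $W=u+\sum_{j\ge2}w_j$. Given a small $\nu>0$, let

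$$a=\kappa/75,\qquad\chi=ra,\qquad\lambda=150/\rho,\qquad\delta=\lambda/\nu^2.$$

Note that $N\kappa/225\le\chi\le N\kappa/75$. Define

$$h(u,v)=\frac{(u-v)^2}{2\nu^2}+\frac{v^2}8+\max_{c\in[-3,1/2]}c\,v(u-v),$$

$$\omega(v,s)=\tfrac18\big[s^2+(v-s)_+^2+(-v-s)_+^2\big].$$

Let $h_\lambda(\zeta)=\min_{\zeta'}\{h(\zeta')+\|\zeta-\zeta'\|^2/(2\lambda)\}$ be the Moreau envelope, with $h_0=h$. The example is

$$f=\frac a2W^2,\qquad\psi=r\,h_\lambda(u,v)+r\,\omega(v,s)+\frac1{2\nu}\sum_{j=2}^r(w_j-u)^2,\tag{12}$$

with $L_i=ra$ for $u,v,s$ and $L_i=a$ for the $w_j$. Each proximal step is a convex problem in at most three variables.

The following picture motivates the construction but is not used in the proofs. The coordinates $u,v,w_j$ of $z_k$ stay near a common value $p$. The kink of $h$ along $u=v$ holds $p$ in place while the force $g=aW(y_k)$ lies between $-p/2$ and $3p$. Since $y_k$ averages past iterates, $g$ keeps drifting until it reaches $3p$. Then $p$ slips, and it stops only near $-6p$. Each such swing multiplies $k$ by only $1+\mathcal O(1/\chi)$. The coordinate $s$ never changes sign, so it records the amplitude in $x_k$ without cancellation.

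**Lemma 4:** If $\nu\le1/12$ and $\delta\le1$, then (12) satisfies Assumption 1, with $x^*=0$ and $F^*=0$. Moreover,

$$\psi\ge\max\Big\{\frac{s^2}8,\ \frac{(u-v)^2}{2\nu},\ \max_j\frac{(w_j-u)^2}{2\nu}\Big\}.\tag{13}$$

*Proof:* A.1 is clear. Write $d=u-v$. Since $3|vd|\le v^2/16+36d^2$, the function $h$ is a maximum of quadratic forms, each at least

$$\frac{d^2}{4\nu^2}+\frac{v^2}{16}\ge\frac{u^2+v^2}{48}.$$

So $h$ is $\frac1{24}$-strongly convex, $h_\lambda$ is $\frac1{25}$-strongly convex, and $h_\lambda\ge d^2/(8\nu^2)$. This gives $x^*=0$, $F^*=0$ and (13).

It also shows that $\psi-\psi_0$ is convex for the quadratic form

$$\psi_0=\frac r{50}(u^2+v^2)+\frac r8s^2+\frac1{2\nu}\sum_j(w_j-u)^2.$$

From $w_j^2\le2u^2+2(w_j-u)^2$ we get $\|x\|_L^2\le150a\psi_0=2\kappa\psi_0$, which proves A.2. If $\rho<\infty$, the coordinate Lipschitz constants of $\nabla\psi$ are at most $2r/\lambda$ for $u,v,s$ and $2/\lambda$ for the $w_j$. These numbers equal $\rho L_i/\kappa$. ∎

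### B. One iteration

From now on $u,v,s,w_j$ denote the coordinates of $z_k$, with the index $k$ usually omitted. Set

$$g=aW(y_k),\quad p=\frac{u+v}2,\quad d=u-v,\quad e_j=w_j-u+\nu g,\quad e=\frac1r\sum_{j\ge2}|e_j|.$$

Let $\Pi_p$ be the projection onto the segment with endpoints $-p/2$ and $3p$. Define

$$\sigma=\sigma(p,g)=\Pi_p(g)-g,\qquad\phi=2|g+p|+|g-3p|.$$

The function $\sigma$ is 3-Lipschitz in $p$ and 1-Lipschitz in $g$. Also,

$$|\sigma|\le|g|\le\tfrac38\phi,\qquad|p|\le\tfrac14\phi,\qquad\phi\le5|p|+3|g|.$$

**Lemma 5:** At every $(p,g)$, the norm $\phi$ has a subgradient $(\ell_1,\ell_2)\in\{\pm(5,1),\pm(-1,3)\}$ such that $\ell_1\sigma\ge|\sigma|$ and $\ell_2p\ge\phi/8-7|\sigma|$.

*Proof:* By symmetry we may assume $g\ge-p$. If $g\le3p$, take $(5,1)$. Then $\sigma\ge0$ and $\phi=g+5p\le8p$.

If $g>3p$, take $(-1,3)$. Then $\sigma\le0$ and $\phi=3g-p$. For $p\ge0$ we have $\phi=8p+3|\sigma|$, which suffices. For $p<0$ we have $|p|\le g$, $|\sigma|\ge g/2$ and $\phi\le4g$. So $3p+7|\sigma|\ge g/2\ge\phi/8$. ∎

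Fix a sufficiently small absolute constant $\nu_0$. The constants in $\mathcal O(\cdot)$ do not depend on it. We assume that $\nu\le\nu_0$, $\chi\ge1/\nu_0$, and $s\ge0$ at the start. Let

$$\epsilon=\epsilon_k=N\chi\theta_{k+1},\qquad\pi=Na\theta_k,\qquad B=\nu^2|\sigma|+|d|+e,\qquad J=B+\epsilon\phi.$$

Call iteration $k$ *regular* if $\delta/\nu\le\epsilon_k\le\nu_0$. In that case $\pi\le6\epsilon/N\le1$. We write $X^+$ for the value of $X$ after the iteration, $\Delta X=X^+-X$, and $\Delta_iX$ for this change when $i_k=i$.

**Lemma 6:** We have $s\ge0$ at all iterations. At a regular iteration:

(a) a step on $u$ gives $d^+=\nu^2\sigma+\mathcal O(\nu J)$;

(b) a step on $v$ gives $d^+=\mathcal O(\nu|d|+\delta|u|)=\mathcal O(\nu J)$;

(c) a step on $w_j$ gives $\Delta w_j=-e_j/(1+\pi\nu)$;

(d) a step on $s$ gives $s^+\ge|v|/6$;

(e) every step gives $\Delta g=\frac\epsilon N\big(p+\mathcal O(B+\nu_0\phi+|\Delta W|)\big)$.

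*Proof:* A step on $s$ minimizes $\frac\pi2(s'-s)^2+\omega(v,s')$ over $s'$. The derivative at $s'=0$ is nonpositive, so $s^+\ge0$. Optimality then gives $(4\pi+2)s^+\ge|v|$, proving (d). Part (c) is the optimality condition $g+\pi\Delta w_j+(w_j^+-u)/\nu=0$.

The subgradients of $h$ at $(u',v')$, with $d'=u'-v'$, are

$$\Big(\frac{d'}{\nu^2}+cv',\ -\frac{d'}{\nu^2}+\frac{v'}4+c(d'-v')\Big),\qquad c\in\arg\max_{c'\in[-3,1/2]}c'v'd'.\tag{14}$$

Any (sub)gradient of $h_\lambda$ at $\zeta=(u^+,v^+)$ has the form (14) at the point $\zeta'=(u',v')=\operatorname{prox}_{\lambda h}(\zeta)$. Moreover $\|\zeta'\|\le\|\zeta\|$, and $\zeta-\zeta'$ equals $\lambda$ times that subgradient. So $\|\zeta-\zeta'\|=\mathcal O(\delta\|\zeta\|)$.

(a) Since $u^+-w_j=\Delta u+\nu g-e_j$, the optimality condition divided by $r$ reads

$$\frac{d'}{\nu^2}+cv'=-g',\qquad g'=g+\Big(\pi+\frac{r-1}{r\nu}\Big)\Delta u-\frac1{r\nu}\sum_{j\ge2}e_j.$$

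The condition on $c$ in (14) says exactly that $-cv'=\Pi_{v'}(g')$. Thus $d'=\nu^2\sigma(v',g')$. Using $\Delta u=d^+-d$ and the Lipschitz continuity of $\sigma$, we get

$$d^+=\nu^2\sigma(p,g)+\mathcal O\big(\nu(|d|+|d^+|+e)+\delta\phi\big).$$

Since $\delta\le\nu\epsilon$, this gives first $|d^+|=\mathcal O(J)$ and then (a).

(b) As $s\ge0$, we have $\partial_v\omega(v^+,s)=\alpha v^+$ for some $\alpha\in[0,1/4]$. The optimality condition is

$$(\nu^{-2}-c)d'=(\tfrac14+\alpha-c)v'+\alpha(v^+-v')+\pi\Delta v.$$

Because $\frac14+\alpha\in[-3,\frac12]$, the choice of $c$ gives $(\frac14+\alpha-c)v'd'\le0$. Multiplying the optimality condition by $d'$ yields $|d'|\le2\nu^2(|v^+-v'|+|\Delta v|)$. Now (b) follows from $\Delta v=d-d^+$ and $\|\zeta\|=\mathcal O(|u|+|d^+|)$.

(e) Identity (10) gives $\Delta g=\frac\epsilon N(W(z_k)/r-g/\chi)+\mathcal O(\pi|\Delta W|)$. Also $|W(z_k)/r-p|\le|d|/2+e+\nu|g|$. ∎

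Instability will follow from an indefinite potential with positive drift, in the spirit of Chetaev's theorem [8]:

$$\Phi=\phi-\tfrac18(|d|+e).$$

**Lemma 7:** At a regular iteration, $\sum_i|\Delta_i\Phi|=\mathcal O(J)$ and $\sum_i|\Delta_ig|\le\epsilon|p|+J/120$. Moreover,

$$\sum_i\Delta_i\Phi\ge\frac J{20}-\epsilon\phi,\qquad\text{and}\qquad\sum_i\Delta_i\Phi\ge\frac J{20}\quad\text{if }\epsilon\le\nu^3.$$

*Proof:* By (a) and (c), $\sum_i|\Delta_iW|\le re+\mathcal O(J)$. So (e) gives

$$\sum_i|\Delta_ig-\epsilon p/N|=\mathcal O(\nu_0J).$$

A step on $u$ has $\Delta u=\nu^2\sigma-d+\mathcal O(\nu J)$, and a step on $v$ has $\Delta v=d+\mathcal O(\nu J)$. Also $\Delta e_j=\Delta w_j-\Delta u+\nu\Delta g$, and a step on $w_j$ has $|e_j+\Delta w_j|\le|e_j|/2$. These facts prove the first two claims and give

$$\sum_i\Delta_ip=\tfrac12\nu^2\sigma+\mathcal O(\nu J),$$

$$\sum_i\Delta_i|d|\le\nu^2|\sigma|-2|d|+\mathcal O(\nu J),$$

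$$\sum_i\Delta_ie\le\nu^2|\sigma|+|d|-\tfrac12e+\mathcal O(\nu J).$$

With the subgradient of Lemma 5, $\Delta_i\phi\ge\ell_1\Delta_ip+\ell_2\Delta_ig$. Therefore

$$\sum_i\Delta_i\Phi\ge\tfrac14\nu^2|\sigma|+\tfrac18|d|+\tfrac1{16}e+\epsilon\ell_2p-\mathcal O(\nu_0J)\ge\frac B{16}+\epsilon\ell_2p-\mathcal O(\nu_0J).$$

The first drift bound follows from $\ell_2p\ge-3\phi/4$. If $\epsilon\le\nu^3$, Lemma 5 gives $\epsilon\ell_2p\ge\epsilon\phi/8-7\nu B$, which proves the second. ∎

Finally, since $s$ is always nonnegative, (4) and (13) give

$$F(x_k)\ge\frac{s_l^2}{128\,k^4}\qquad\text{for }2N\le l<k.\tag{15}$$

### C. Lower bound in expectation

**Theorem 2:** There are absolute constants $c_2,c_3>0$ with the following property. Let $N\ge3$, $\kappa\ge1$, $N\kappa\ge c_3$ and $\rho\in[c_3,\infty]$. Then there are a problem in $\mathbb R^N$ satisfying Assumption 1 and a point $x_0\ne x^*$ such that

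$$\mathbb E[F(x_k)-F^*]\ge\tau_k^{\,c_2N\kappa}\,\frac C{k^4}\qquad\text{for all }k\ge c_3N^2\kappa.$$

If $\rho<\infty$, then also $\sup_k\mathbb E[S_k]\ge\rho^{c_2N\kappa}C$.

*Proof:* Take (12) with $\nu=\nu_0$, and let $x_0$ minimize $F$ subject to $u=1$. At this point $e=0$ and $s=|v|/2\ge0$. We have $F(x_0)\le F(1,1,0,1,\dots,1)$ and $C\le(1+\kappa)F(x_0)$. So $C$ and $|g_0|$ are bounded by a fixed polynomial in $\chi$.

Fix $k\ge c_3N^2\kappa$ and let $\tau=\tau_k\ge c_3$. We take $c_3$ large in terms of $\nu_0$, so that both $\tau$ and $\chi$ are large. Set

$$k_0=\lceil2N\chi/\nu^3\rceil,\qquad k_1=\lfloor N\chi\sqrt\tau\rfloor.$$

Then $k_0<k_1<k-2$. For $k_0\le l\le k_1+1$, (3) gives $1/(2\sqrt\tau)\le\epsilon_l\le\nu^3$. Since $\delta\le150/(\tau\nu^2)$, these iterations are regular.

*Step 1: the first $k_0$ iterations.* Let $\mathcal A$ be the event that $u$ is not drawn in these iterations, and let $\mathbb E'$ denote expectation given $\mathcal A$. We have

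$$\mathbb P(\mathcal A)=(1-1/N)^{k_0}\ge e^{-5\chi/\nu^3}\ge\tau^{-\chi/80}.$$

On $\mathcal A$ nothing moves up to time $k_0$, because $x_0$ minimizes $F$ in all other coordinates. A step on $v$ at iteration $k_0$ would also leave $d$ unchanged, so Lemma 6(b) gives $|d|\le1/2$. Hence $\Phi_{k_0}\ge1$.

*Step 2: growth.* Since $J\ge\epsilon\Phi$, Lemma 7 gives $\mathbb E'[\Phi_{l+1}]\ge(1+\chi\theta_{l+1}/20)\,\mathbb E'[\Phi_l]$ for $k_0\le l<k_1$. By (3), $\sum_{l=k_0}^{k_1-1}\theta_{l+1}\ge\frac13\log\tau$. As $\chi\theta_{l+1}\le\nu^3$, we obtain

$$\mathbb E'[\Phi_{k_1}]\ge\tau^{\chi/63}.$$

*Step 3: transfer to $F(x_k)$.* Let $\bar p=\max_{k_0\le l\le k_1}\mathbb E'|p_l|$. By Lemma 7, the conditional expected increment of $\Phi/2-3|g|$ is at least $-|p|$. Also $\Phi/2-3|g|\le5|p|-\Phi/2$. Together these give

$$\tfrac12\mathbb E'[\Phi_{k_1}]\le3|g_0|+(k_1+5)\bar p,$$

so $\bar p\ge\tau^{\chi/70}$.

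By Lemma 6(b), a step on $v$ satisfies $|u|\le2|v^+|+|v|$. Each coordinate is drawn with probability $1/N$, so with Lemma 6(d) we get

$$\mathbb E'|p_l|\le N\mathbb E'|v_{l+1}|+\mathbb E'|v_l|\le6N^2\mathbb E'[s_{l+2}]+6N\mathbb E'[s_{l+1}].$$

Thus $\mathbb E'[s_l]\ge\tau^{\chi/80}$ for some $l\in(k_0,k_1+2]$. By (15), Jensen's inequality and $F\ge0$,

$$\mathbb E[F(x_k)]\ge\mathbb P(\mathcal A)\,\frac{\tau^{\chi/40}}{128k^4}\ge\tau^{\chi/100}\frac C{k^4}.$$

Since $\chi\ge N\kappa/225$, the first claim follows. For $\rho<\infty$, inequality (5) at $k=\lceil N^2\kappa\rho\rceil$ gives $\mathbb E[S_k]\ge\rho^{\chi/200}C$. ∎

**Corollary 1:** Let $N\ge3$ and $\kappa\ge1$, and let $N\kappa$ and $\rho<\infty$ exceed a sufficiently large absolute constant. Consider the smallest $k'$ such that $\mathbb E[F(x_k)]\le F(x_0)$ for all $k\ge k'$. Its worst-case value under Assumption 1 is $\rho^{\Theta(N\kappa)}$.

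*Proof:* We have $\frac12(F(x_0)-F^*)\le C\le(1+\kappa)(F(x_0)-F^*)$, and $\tau_k=\rho$ for $k\ge N^2\kappa\rho$. Apply Theorems 1 and 2. ∎

For $\kappa=1$ and $\rho$ a large absolute constant, this is $2^{\Theta(N)}$ iterations. By (2), the nonaccelerated method reaches relative accuracy $\varepsilon$ on the same problems in $\mathcal O(N\log(1/\varepsilon))$ iterations. For $\rho=\infty$, with $N\ge3$ and $N\kappa$ large, the two theorems show that the worst-case expected error diverges like $k^{\Theta(N\kappa)}$.

### D. Lower bound with high probability

The event $\mathcal A$ above is unlikely. We now show that, for larger $\rho$, the growth occurs in almost all runs.

**Theorem 3:** There are absolute constants $c_4,c_5>0$ with the following property. Let $N\ge3$, $\kappa\ge1$, $N\kappa\ge c_5$ and $(N\kappa)^{c_5}\le\rho<\infty$. Then there are a problem in $\mathbb R^N$ satisfying Assumption 1 and a point $x_0\ne x^*$ such that, with probability at least $1-1/\rho$,

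$$F(x_k)-F^*\ge\rho^{c_4N\kappa}\,\frac C{k^4}\qquad\text{for all }k\ge\rho.$$

*Proof:* Let $q=10^4$, $T=\lfloor\rho^{1/(2q)}\rfloor$ and $k_1=T^q$. Take $c_5$ large, so that $T\ge(N\kappa)^2$ and both $T$ and $\chi$ are large. Use (12) with $\nu=T^{-8}$ and $x_0=(1,1,0,1,\dots,1)$. By (3), the iterations $T^2\le k\le2k_1$ are regular and have $\epsilon_k\le1/T$. For $k\ge T^{25}$ we also have $\epsilon_k\le\nu^3$.

Call the state at time $k$ *aligned* if $|d|$ and all $|e_j|$ are at most $\phi/T$. In an aligned state with $T^2\le k\le2k_1$, we have $\phi/2\le\Phi\le\phi$ and $J=\mathcal O(\phi/T)$. Every step from such a state changes $W$, $g$, $\phi$ and $\Phi$ by $\mathcal O(\phi/T)$.

*Step 1: all states with $k\le2T^2$ are aligned.* Suppose that $u,v,w_j$ have so far stayed in $[1/2,3/2]$. Then $|g|\le T$. By (13), a step moves each of these coordinates by at most

$$\sqrt{2\nu}\big(\sqrt{\psi(z_k)}+\sqrt{\psi(z_{k+1})}\big).$$

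Step 2 of the algorithm gives $\psi(z_{k+1})\le\psi(z_k)+|g||\Delta W|$. Hence $\sqrt{\psi(z_{k+1})}\le\sqrt{\psi(z_k)}+T\sqrt{2\nu}$.

Since $\psi(z_0)\le T$, we get $\psi(z_k)\le4T$. So each move is $\mathcal O(T^{-7/2})$ and the total movement is $\mathcal O(T^{-3/2})$, which closes the induction. It follows that $2\le\phi\le\mathcal O(T)$, while $d$ and the $e_j$ are $\mathcal O(T^{-7/2})$.

*Step 2: alignment persists.* Let $\mathcal W$ be the event that every coordinate is drawn in every $T$ consecutive iterations among the first $2k_1$. Then $\mathbb P(\mathcal W^c)\le2k_1Ne^{-T/N}\le2T^{q+1}e^{-\sqrt T}$.

On $\mathcal W$, suppose that all states up to some $k\in[2T^2,2k_1)$ are aligned. Then $\phi_l$ is within a constant factor of $\phi_k$ for $k-3T\le l\le k+1$. By Lemma 6(a),(b), each step on $u$ or $v$ in this range leaves $|d|=\mathcal O(\nu\phi_k)$, and other steps do not change $d$. So $|d_l|=\mathcal O(\nu\phi_k)$ for $k-T\le l\le k+1$.

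Consequently, each of the iterations $k-T,\dots,k$ changes $u$, $v$ and $\nu g$ by $\mathcal O(\nu\phi_k)$. By Lemma 6(c), $e_j=\mathcal O(\nu\phi_k)$ just after the last step on $w_j$. Hence $e_j=\mathcal O(T\nu\phi_k)$ at time $k+1$, and that state is aligned. By induction, on $\mathcal W$ all states up to $2k_1$ are aligned.

*Step 3: growth.* Let $Y_k=1/\Phi_k$ if all states up to $k$ are aligned, and $Y_k=0$ otherwise. In an aligned state with $T^2\le k<k_1$,

$$\frac1{\Phi^+}\le\frac1\Phi-\frac{\Delta\Phi}{\Phi^2}+\frac{2(\Delta\Phi)^2}{\Phi^3},\qquad\sum_i(\Delta_i\Phi)^2=\mathcal O(J\Phi/T).$$

Lemma 7 therefore gives

$$\mathbb E_k[Y_{k+1}]\le\begin{cases}(1+2\chi\theta_{k+1})Y_k,&T^2\le k<T^{25},\\(1-\chi\theta_{k+1}/30)Y_k,&T^{25}\le k<k_1.\end{cases}$$

Since $Y_{T^2}\le1$, (3) yields $\mathbb E[Y_{k_1}]\le T^{92\chi-(q-26)\chi/30}\le T^{-200\chi}$. By Markov's inequality, $\mathcal W$ holds and $\phi_{k_1}\ge T^{100\chi}$, except with probability at most

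$$T^{-100\chi}+2T^{q+1}e^{-\sqrt T}\le1/\rho.$$

*Step 4: transfer to $F(x_k)$.* Work on the event of Step 3. Let $l$ be the last index in $[2T^2,k_1]$ with $|p_l|\ge\nu_0\phi_l$, or $l=2T^2$ if there is none.

For $l<k\le k_1$ we have $|p_k|<\nu_0\phi_k$, and so $\phi_k\le4|g_k|$. Lemma 6(e) then gives $|g_{k+1}|\le(1+\mathcal O(\nu_0)\chi\theta_{k+1})|g_k|$. The product of these factors is at most $T^{\mathcal O(\nu_0q\chi)}\le T^\chi$, as $\nu_0$ is small. Thus $\phi_{k_1}\le4T^\chi\phi_l$, and $\phi_l\ge T^{98\chi}$.

By Step 1 this rules out $l=2T^2$, so $|p_l|\ge\nu_0\phi_l$. By Step 2, $v$ moves by $\mathcal O(T\nu\phi_l)$ during the next $T$ iterations, so $|v|\ge\nu_0\phi_l/2$ throughout them. One of these iterations is a step on $s$, after which $s\ge\nu_0\phi_l/12$.

Since $C$ is polynomial in $\chi$, (15) gives $F(x_k)\ge T^{190\chi}C/k^4$ for all $k\ge\rho$. The claim follows from $T\ge\rho^{1/(4q)}$. ∎

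**Remark 1:** In (12), the constants $L_i$ for $u,v,s$ exceed the smallest valid constants $L_i^0$. For $\rho<\infty$ this is inessential. Add to $f$ the terms $\frac12(L_i-L_i^0)(-x^{(i)}-R)_+^2$, with $R$ so large that they are inactive during the finitely many iterations analyzed above. Then every $L_i$ is the smallest valid constant. The coordinate $s$ still remains nonnegative forever, so (15) and both lower bounds continue to hold.

## V. CONCLUSIONS

When the nonseparable term is smooth and strongly convex, $S_k$ is bounded and APPROX has rate $\mathcal O(1/k^2)$, as conjectured in [3]. This does not amount to acceleration. For $N\ge3$ and large $N\kappa$ and $\rho$, the best constant is $\rho^{\Theta(N\kappa)}$, and APPROX can be exponentially slower than the nonaccelerated method.

We do not know whether the high-probability bound holds when $\rho$ is only a large constant. The regularizers tested numerically in [3] are not strongly convex, and our theorems make no claim about them.

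## REFERENCES

[1] A. Aberdam and A. Beck, *An accelerated coordinate gradient descent algorithm for non-separable composite optimization*, J. Optim. Theory Appl., 193: 219–246, 2022.

[2] A. Attia and T. Koren, *Algorithmic instabilities of accelerated gradient descent*, arXiv:2102.02167, 2021.

[3] F. Chorobura, F. Glineur and I. Necoara, *Can random proximal coordinate descent be accelerated on nonseparable convex composite minimization problems?*, European Control Conference, 2023.

[4] F. Chorobura and I. Necoara, *Random coordinate descent methods for nonseparable composite optimization*, arXiv:2203.14368, 2022.

[5] F. Chorobura and I. Necoara, *Coordinate descent methods beyond smoothness and separability*, arXiv:2401.04640, 2024.

[6] J. Diakonikolas and L. Orecchia, *Alternating randomized block coordinate descent*, arXiv:1805.09185, 2018.

[7] O. Fercoq and P. Richtárik, *Accelerated, parallel and proximal coordinate descent*, SIAM J. Optim., 25(4): 1997–2023, 2015.

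[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[9] H. Mohammadi, S. Samuelson and M. R. Jovanović, *Transient growth of accelerated optimization algorithms*, arXiv:2103.08017, 2021.

[10] E. Moulines and F. Bach, *Non-asymptotic analysis of stochastic approximation algorithms for machine learning*, Advances in Neural Information Processing Systems, 2011.

[11] I. Necoara and F. Chorobura, *Efficiency of stochastic coordinate proximal gradient methods on nonseparable composite optimization*, Math. Oper. Res., doi:10.1287/moor.2023.0044, 2025.

[12] Yu. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM J. Optim., 22(2): 341–362, 2012.

[13] J. Yang, X. Li, I. Fatkhullin and N. He, *Two sides of one coin: the limits of untuned SGD and the power of adaptive methods*, arXiv:2305.12475, 2023.
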